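\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bG{\mathbb{G}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}

\title{Exact Sample Complexity of Two-Sample Testing by Weighted $\ell_2$ Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, how many samples are needed to decide whether two unknown distributions $p$ and $q$ on a large alphabet are equal or separated in $\ell_2$. The answer is an explicit optimization over three scalars. It holds uniformly over $p$, the separation and the two risks, as soon as the largest atom of $p$, the separation and at least one of the risks tend to zero, at arbitrary relative speeds. It is attained by a weighted $\ell_2$ statistic with data-driven weights, corrected at symbols with very unbalanced counts. The test needs no knowledge of $p$, the separation or the target power. A matching lower bound holds for all tests in a small neighborhood of every such $p$. As a by-product, the sample complexity bound of Xie and Xie is improved in order, for all parameter values.
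\end{abstract}

\section{Introduction}

Deciding whether two samples have the same distribution is the basic step of non-parametric change detection. A detector repeats this decision many times, so each decision must be made at a very small level. The sample size per decision translates into delay, so constant factors in it matter.

Xie and Xie \cite{xie} studied this problem on an alphabet of size $n$, with the alternative $\|p-q\|_2\ge\epsilon\|p\|_2$. Their Theorem~1 gives a test with risks $\alpha$ and $\beta$ that uses
\begin{equation}\label{eq:old}
O(1)\left[\frac{\ln(\ln(n)/\delta)}{\|p\|_2}+\frac{\ln(1/\alpha)+\ln(1/\beta)}{\epsilon^2\|p\|_2}\right]
\end{equation}
observations, conditionally on a training step that fails with probability at most $\delta$. Their lower bound has order $\sqrt n$, for the worst $p$ and fixed $\epsilon,\alpha,\beta$.

In this paper, we replace \eqref{eq:old} by a formula that is correct to first order, including its constant. For example, take $p$ uniform, fix $\epsilon$ and $\beta$, and let $n\to\infty$ and $\alpha\to0$. The optimal sample size is then
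\[
(1+o(1))\,\frac{\sqrt n\,\log_2(1/\alpha)}{\epsilon},
\]
whereas the main term of \eqref{eq:old} is $O(1)\sqrt n\ln(1/\alpha)/\epsilon^2$. In general, the hardest alternative puts part of the squared distance on the heaviest symbol and spreads the rest at random over the alphabet. The formula finds the worst split.

Section~\ref{sec:pre} states the problem and discusses earlier work. Section~\ref{sec:test} presents the test, its sample complexity and the lower bound. Section~\ref{sec:seq} records the consequence for sliding windows. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Set-Up}

Let $\Delta_n$ be the set of distributions on $\{1,\dots,n\}$. We observe two independent i.i.d.\ samples of size $N$ from unknown $p,q\in\Delta_n$ and test
\[
H_0:\ p=q,\qquad H_1:\ \|p-q\|_2\ge r .
\]
The setting of \cite{xie} is $r=\epsilon\|p\|_2$. Tests may be randomized. A test has \emph{level} $\alpha$ if its type-I risk is at most $\alpha$ for every $p=q$. The target type-II risk is $\beta$. Throughout, $\alpha,\beta\in(0,1/2)$ and
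\[
a=\ln(1/\alpha),\qquad b=\ln(1/\beta),\qquad L=a+b .
\]
In the analysis we label the symbols so that $p_1=\|p\|_\infty$. No constant depends on $n$.

For $s\in(0,1)$ we always write $t=1-s$. For $x,y\ge0$ and $0\le z<1$, put
\begin{gather*}
\ell_s=\frac at+\frac bs,\qquad
\psi_s(z)=\frac{\ln(1-sz)-s\ln(1-z)}{2st},\\
m_s(x,y)=\Big(\frac{x^t+y^t}{2}\Big)^{1/t},\qquad
J_s(x,y)=\frac{x+y-2m_s(x,y)}{s}.
\end{gather*}
The sample complexity will turn out to be
\begin{equation}\label{eq:N}
N_*(p,r)=\sup_{0\le d\le r}\ \inf_{\substack{0<s<1\\ 0\le v<1/p_1}}\
\frac{\ell_s+\sum_i\psi_s(vp_i)}{J_s(p_1,p_1+d)+v(r^2-d^2)/4},
\end{equation}
where a zero denominator gives $+\infty$. Here $d$ is the change of the heaviest symbol, $s$ balances the two risks, and $v$ is a multiplier for the remaining squared distance $r^2-d^2$.

\subsection{Related Work}

Closeness testing was introduced in \cite{batu}, and the optimal order for $\ell_2$ separation at constant risks was found in \cite{chan}. Permutation tests attain this order \cite{kbw}. Blanchard and Fermanian \cite{bf} gave high-probability upper bounds for bounded data in terms of the Frobenius and operator norms of the covariance; their lower bounds concern Gaussian data. Exponential inequalities for $U$-statistics \cite{glz} are the standard source of three-term bounds such as \eqref{eq:order} below. These results leave constant factors undetermined.

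For total variation separation, the high-confidence order is known for worst-case closeness testing \cite{dgkpp}, for uniformity testing with two different risks \cite{kim}, and for identity testing against every known reference \cite{zhang}. Sharp constants are known for uniformity testing \cite{hm,gp,kipnis}, and \cite{dang} characterizes the best additive identity test through a game. We know of no earlier result that gives the constant for the two-sample $\ell_2$ problem at a general $p$ and vanishing risk.

Several ingredients below are borrowed. Combining a deterministic and a random perturbation, and comparing both hypotheses with an intermediate law, is also the scheme of Zhang \cite{zhang}, who works up to constant factors. Geometric mixtures as intermediate laws are classical \cite{blahut}. Random signs come from \cite{paninski,is}, and the pairing of weighted quadratic tests with least favorable priors comes from the Gaussian theory \cite{is}. Reducing an additive test to an inequality for one symbol follows \cite{gp,dang,zhang}. The score $G$ below is the two-sample likelihood ratio statistic, as in \cite{gutman}.

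\section{Weighted $\ell_2$ Divergence Test}\label{sec:test}

\subsection{Test Statistic}

Consider a symbol with counts $X$ and $Y$ in the two samples. Set $T=X+Y$ and $D=Y-X$. For $s,u\in(0,1)$, let
\[
\hat z=\frac{uT}{2},\qquad \sigma=\frac{tu}{4(1-s\hat z)},\qquad w=2\sigma T,\qquad h(w)=-\frac{w+\ln(1-w)}{2}.
\]
Define two scores, with $0\ln0=0$ and $G(0,0)=0$:
\begin{align*}
g_{s,u}(X,Y)&=\begin{cases}\sigma(D^2-T)-(1-1/T)h(w),& T\ge2\text{ and }\hat z\le1-u,\\ 0,&\text{otherwise},\end{cases}\\
G(X,Y)&=X\ln(2X/T)+Y\ln(2Y/T).
\end{align*}
The sum of the first scores is a centered weighted $\ell_2$ divergence between the empirical distributions. Its weights increase with the pooled count. The second score takes over when the two counts are very unbalanced.

The test $\cT$ has two inputs, the level $\alpha$ and a tolerance $\eta\in(0,1)$.
\begin{enumerate}
\item Draw independent Poisson variables $N_1,N_2$ with mean $M=N/\sqrt{1+\eta}$. If either exceeds $N$, claim $H_0$. Otherwise let $X_i$ and $Y_i$ count symbol $i$ among the first $N_1$ and $N_2$ observations of the two samples.
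\item With $T_i=X_i+Y_i$ and $W=2+\sum_iT_i(T_i-1)$, define
\[
\chi(s,u)=\sum_i\max\big\{g_{s,u}(X_i,Y_i),\ G(X_i,Y_i)-\ln W\big\}.
\]
\item Claim $H_1$ if and only if
\begin{equation}\label{eq:rule}
\chi(s,u)\ge a+3l+\ln\big(1+\ln^2(u\sqrt W)\big)
\end{equation}
for some integer $l\ge2$ and some $s,u\in(0,1)$ such that $ls$ and $l\ln u$ are integers.
\end{enumerate}

\begin{proposition}[Level]\label{prop:level}
The test $\cT$ has level $\alpha$ for all $n$ and $N$.
\end{proposition}

\subsection{Sample Complexity}

\begin{theorem}[Sample Complexity]\label{thm:upper}
For every $\eta\in(0,1)$ there is $L_0$, depending only on $\eta$, with the following property. Let $p\in\Delta_n$, $L\ge L_0$, $0<r\le1/L_0$ and
\[
N\ge(1+\eta)N_*(p,r).
\]
Then the type-II risk of $\cT$ is at most $\beta$ for every $q$ with $\|p-q\|_2\ge r$.
\end{theorem}

The next proposition evaluates \eqref{eq:N}. We write $\asymp$ for equality up to absolute constant factors, and $\sim$ when the ratio tends to one.

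\begin{proposition}[Evaluating $N_*$]\label{prop:eval}
Let $\kappa=\sqrt L\,(p_1+r)/\|p\|_2$.
\begin{enumerate}
\item For $c\ge1$, we have $N_*(p,cr)\le N_*(p,r)\le c^2N_*(p,cr)$. If $p'_i\le cp_i$ for all $i$, then $N_*(p',r)\le cN_*(p,r)$.
\item For all parameter values, $N_*\asymp\big[\sqrt L\,\|p\|_2+L(p_1+r)\big]/r^2$.
\item If $\kappa\to0$, then $N_*\sim4(\sqrt a+\sqrt b)\|p\|_2/r^2$.
\item If $\kappa\to\infty$, then $N_*\sim\inf_s\ell_s/J_s(p_1,p_1+r)$. In this case,
\[
N_*\sim\frac{4p_1(\sqrt a+\sqrt b)^2}{r^2}\ \text{ if }\ \frac r{p_1}\to0,
\qquad
N_*\sim\frac1r\inf_{y>0}\frac{ay+b}{1-2^{-y}}\ \text{ if }\ \frac{p_1}r\to0 .
\]
\end{enumerate}
\end{proposition}

The test does not depend on $\beta$ or $r$, and $H_1$ is empty for $r>\sqrt2$. Applying Theorem~\ref{thm:upper} with $b+L_0$ and $\min\{r,1/L_0\}$ in place of $b$ and $r$ therefore gives a bound without restrictions.

\begin{corollary}[All Parameter Values]\label{cor}
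Take $\eta=1/2$. For all $n,p,\epsilon,\alpha,\beta$, the test $\cT$ has level $\alpha$ and type-II risk at most $\beta$ against $\|p-q\|_2\ge\epsilon\|p\|_2$ whenever
\begin{equation}\label{eq:order}
N\ge O(1)\left[\frac{\sqrt L}{\epsilon^2\|p\|_2}+\frac{L\|p\|_\infty}{\epsilon^2\|p\|_2^2}+\frac{L}{\epsilon\|p\|_2}\right],
\end{equation}
where $O(1)$ is a suitable absolute constant.
\end{corollary}

For $\epsilon\le1$, this removes the training term of \eqref{eq:old} and divides its main term by a factor of order $\min\{\sqrt L,\ \|p\|_2/\|p\|_\infty,\ 1/\epsilon\}$.

\subsection{Optimality}

The lower bound is local minimax. The competing test may be designed with knowledge of $p,r,\alpha,\beta$, and it needs power only when the first distribution is close to $p$ in every coordinate.

\begin{theorem}[Optimality]\label{thm:lower}
For every $\eta\in(0,1)$ there is $L_0$, depending only on $\eta$, with the following property. Let $p\in\Delta_n$, $L\ge L_0$, $\|p\|_\infty\le1/L_0$, $0<r=\epsilon\|p\|_2\le1/L_0$ and
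\[
N\le(1-\eta)N_*(p,r).
\]
Then every level-$\alpha$ test has type-II risk larger than $\beta$ at some $p',q'\in\Delta_n$ such that
\[
|p'_i-p_i|\le\eta p_i\ \text{ for all }i,\qquad \|p'-q'\|_2\ge\max\{r,\epsilon\|p'\|_2\}.
\]
\end{theorem}

By Theorem~\ref{thm:upper} and Proposition~\ref{prop:eval}(1), the test $\cT$ detects separation $r$ on this whole neighborhood once $N\ge(1+\eta)^2N_*(p,r)$. Hence $N_*$ is the optimal sample size up to a factor $1+o(1)$.

\subsection{Illustrating Example: Uniform Distribution}

Let $p$ be uniform, $\epsilon\le1$, and $n,L\to\infty$. Proposition~\ref{prop:eval} gives the following optimal sample sizes, up to a factor $1+o(1)$.
\[
\begin{array}{l|l}
\text{Regime}&\text{Sample size}\\\hline
L\ll\min\{n,\epsilon^{-2}\}&4\sqrt n\,(\sqrt a+\sqrt b)/\epsilon^2\\
n\ll\min\{L,\epsilon^{-2}\}&4(\sqrt a+\sqrt b)^2/\epsilon^2\\
\epsilon^{-2}\ll\min\{n,L\},\ b\ll a&\sqrt n\,\log_2(1/\alpha)/\epsilon\\
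\epsilon^{-2}\ll\min\{n,L\},\ b=a&c_*\sqrt n\,\ln(1/\alpha)/\epsilon
\end{array}
\]
Here $c_*=\min_{y>0}(1+y)/(1-2^{-y})\approx3.86$. Formula \eqref{eq:N} also covers the transitions between these regimes.

\section{Sequential Change Detection}\label{sec:seq}

Suppose that $2N$ pre-change observations are available at the start. At each time, apply $\cT$ with $\alpha=1/\gamma$ to the two most recent windows of length $N$, and stop at the first rejection. Without a change, Proposition~\ref{prop:level} bounds the probability of stopping by time $k$ by $k/\gamma$. The average run length is thus at least $\sum_{k\ge0}(1-k/\gamma)_+\ge\gamma/2$ for every $p$. Under the conditions of Theorem~\ref{thm:upper}, the procedure has stopped by $N$ steps after a change with probability at least $1-\beta$. Theorem~\ref{thm:lower} shows that the window length is first-order optimal for an individual comparison. We make no optimality claim among procedures that use a longer pre-change window.

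\section{Conclusion}

We have found the first-order sample complexity of high-confidence $\ell_2$ two-sample testing on large alphabets, and one adaptive test attains it. The lower bound requires $\|p\|_\infty\to0$. We have not determined the exact constant when $p$ has atoms of constant mass, when both risks are fixed, or when the sample sizes differ.

\appendix

\subsection{Proof of Proposition \ref{prop:level} (Level)}

Imagine that both samples are infinite, so that the first step of $\cT$ never stops the test. This only enlarges the rejection event, and it makes all counts independent Poisson variables. Condition on $(T_i)$, which fixes $W$. Under $H_0$ the differences $Y_i-X_i$ are independent, and each is a sum of $T_i$ independent uniform signs $e_j$.

Fix $T\ge2$. We use the mean-field bound for the Curie--Weiss model. For $0\le2cT<1$, let $Z(c)=\bE e^{c(D^2-T)}$, and let $\bE_c$ refer to the law tilted by $e^{cD^2}$. Put $\rho=\bE_c\,e_1e_2$ and $D'=D-e_1$. Then
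\[
(T-1)\rho=\bE_c\big[D'\tanh(2cD')\big]\le2c\,\bE_c(D')^2=2c(T-1)\big(1+(T-2)\rho\big).
\]
Hence $(\ln Z)'(c)=T(T-1)\rho\le 2cT(T-1)/(1-2cT)$. Integration gives $\ln Z(c)\le(1-1/T)h(2cT)$. When $\hat z\le1-u$ we have $1-w=(1-\hat z)/(1-s\hat z)\ge u$, so we may take $c=\sigma$. Thus $\bE e^{g_{s,u}}\le1$.

Next, $\bE e^G=\sum_{y=0}^T\binom Ty(y/T)^y(1-y/T)^{T-y}\le T+1$. A symbol with $T\le1$ contributes zero to $\chi$, because then $G\le\ln2\le\ln W$. Therefore
\[
\bE e^{\chi(s,u)}\le\prod_{i:\,T_i\ge2}\Big(1+\frac{T_i+1}{W}\Big)\le e^{3/2}.
\]
For every real $x$, $\sum_{k\in\mathbb Z}(1+(x+k/l)^2)^{-1}\le1+\pi l$. By Markov's inequality and a union bound, the rejection probability is at most $\alpha e^{3/2}\sum_{l\ge2}(l-1)(1+\pi l)e^{-3l}\le\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:eval} (Evaluating $N_*$)}

\begin{lemma}[Properties of $J_s$ and $\psi_s$]\label{lem:basic}
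Both functions extend continuously to $s\in[0,1]$, and the following hold.
\begin{enumerate}
\item[(i)] $J_s(x,y)=\frac{(y-x)^2}{x+y}f\big(s,\frac{|y-x|}{x+y}\big)$, where $f$ is continuous and positive on $[0,1]^2$ and $f(s,0)=1/2$. In particular, $J_s(x,y)\asymp(y-x)^2/(x+y)$, and $J_s/J_{s'}\to1$ uniformly as $s-s'\to0$.
\item[(ii)] For $d>0$, $J_s(x,x+d)$ is nonincreasing in $x$ and nondecreasing in $d$. The ratio $J_s(x,x+d)/d^2$ is nonincreasing in $d$ and at most $1/(4x)$.
\item[(iii)] $\psi_s(z)$ is nondecreasing in $s$ and $z$, and $\psi_s\le\psi_0/(1-s)$. Also $z^2/4\le\psi_s(z)\le z^2/(2(1-z))$, $\psi_s(z)=z^2/4+O(z^3)$ as $z\to0$, and $\psi_s(cz)\le c^2\psi_s(z)$ for $c\in[0,1]$. For $z$ bounded away from $1$, $\partial_s\psi_s(z)=O(z^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By homogeneity, $f(s,e)=(1-m)/(se^2)$ with $m=m_s(1-e,1+e)$. For $e<1$, $m$ is analytic in $(s,e)$, with the geometric mean at $s=1$. It equals $1$ at $s=0$, and $m=1-se^2/2+O(e^4)$. So $f$ is continuous for $e<1$. For $s<1$, both $m$ and $\partial_sm$ are continuous up to $e=1$. Since $m$ is nonincreasing in $s$ and $m_s(0,2)=2^{-s/t}$, it tends to $0$ at the corner $(1,1)$. Positivity follows from strict monotonicity of power means and from $2e^2f(0,e)=(1+e)\ln(1+e)+(1-e)\ln(1-e)$.

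(ii) The function $J_s$ is nonnegative, convex and homogeneous, and it vanishes on the diagonal. This gives monotonicity in $d$, and subadditivity gives monotonicity in $x$. Differentiating,
\[
\partial_y^2J_s(x,y)=\tfrac12\,m_s^{2s-1}x^ty^{-1-s}.
\]
This equals $1/(2x)$ at $y=x$. It decreases in $y$, because $m_s$ increases and $m_s/y$ decreases. Now use $J_s(x,x+d)/d^2=\int_0^1(1-c)\,\partial_y^2J_s(x,x+cd)\,dc$.

(iii) All claims follow from $\psi_s(z)=\frac12\sum_{k\ge2}(1+s+\dots+s^{k-2})z^k/k$.
\end{proof}

\noindent\textbf{Step 1.} Replacing $(d,r)$ by $(cd,cr)$ multiplies the denominator in \eqref{eq:N} by a factor in $[1,c^2]$. Replacing $(p,v)$ by $(p',v/c)$ does not increase the numerator. It divides the denominator by at most $c$, since $J_s(cp_1,cp_1+d)=cJ_s(p_1,p_1+d/c)\ge J_s(p_1,p_1+d)/c$. This proves part 1.

\noindent\textbf{Step 2.} We have $\inf_s\ell_s=(\sqrt a+\sqrt b)^2$ and $\psi_s(z)\ge z^2/4$. The choices $d=0$ and $d=r$ thus give
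\[
N_*\ge\frac{4(\sqrt a+\sqrt b)\|p\|_2}{r^2},\qquad N_*\ge\inf_s\frac{\ell_s}{J_s(p_1,p_1+r)}\asymp\frac{L(p_1+r)}{r^2}.
\]
Conversely, let $0<v<4J_s(p_1,p_1+r)/r^2$. By Lemma~\ref{lem:basic}(ii), $v<1/p_1$ and the denominator in \eqref{eq:N} is at least $vr^2/4$ for all $d$. Hence
\[
N_*\le\frac{4\big[\ell_s+\sum_i\psi_s(vp_i)\big]}{vr^2}.
\]
For part 2, take $s=1/2$ and let $v$ be a small multiple of $\min\{\sqrt L/\|p\|_2,\ 1/(p_1+r)\}$. For part 3, take the $s$ that minimizes $\ell_s$ and $v=2(\sqrt a+\sqrt b)/\|p\|_2$, so that $v(p_1+r)\to0$. For part 4, take $v=4(1-\zeta)J_s(p_1,p_1+r)/r^2$ with $\zeta>0$ fixed. Then $\sum_i\psi_s(vp_i)=O(L/(\zeta\kappa^2))=o(L)$, and we let $\zeta\to0$. The two special cases follow from Lemma~\ref{lem:basic}(i) and $J_s(0,r)=r(1-2^{-s/t})/s$. \qed

\subsection{Proof of Theorem \ref{thm:upper} (Sample Complexity)}

\begin{lemma}[One Symbol]\label{lem:one}
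Let $X$ and $Y$ be independent Poisson variables with means $\lambda$ and $\mu=\lambda+\Delta$.
\begin{enumerate}
\item[(i)] $\ln\bE e^{-(s/t)G}\le-sJ_s(\lambda,\mu)$.
\item[(ii)] Fix $\zeta>0$. As $u+u|\Delta|\to0$, uniformly over $s\in[\zeta,1-\zeta]$ and $z=u\lambda\le1-\zeta$,
\[
\ln\bE e^{-(s/t)g_{s,u}}\le s\big[\psi_s(z)-u\Delta^2/4\big]+o(z^2+u\Delta^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The score $G$ is the maximum of $X\ln x+Y\ln y$ over $x+y=2$. Take $x=(\lambda/m)^t$ and $y=(\mu/m)^t$ with $m=m_s(\lambda,\mu)$. Then $\ln\bE e^{-(s/t)G}\le m^s(\lambda^t+\mu^t)-\lambda-\mu=2m-\lambda-\mu$.

(ii) Put $\xi=(s/t)g_{s,u}$, $\gamma=s\sigma/t=su/(4(1-s\hat z))$, $\nu=\lambda+\mu$ and $V=z^2+u\Delta^2$. We may assume $V>0$. Note that $u\nu=2z+o(1)$, $u^2\nu^2=4z^2+o(V)$ and $V=o(1/u)$. Whenever $\hat z\le1-u$, including the cases $T\le1$,
\begin{equation}\label{eq:xi}
e^{-\xi}\le\Big(\frac{1-s\hat z}{1-\hat z}\Big)^{s/(2t)}e^{-\gamma D^2}.
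\end{equation}
In particular, $e^{-\xi}\le u^{-1/\zeta}$ always.

Fix a small $\delta\in(0,\zeta/2)$ and let $\cB=\{\hat z>z+\delta\}$. The identity $\bE[T(T-1);T>k]=\nu^2\bP(T+2>k)$ and a Chernoff bound give
\[
\bP(\cB)\le\bE[T(T-1);\cB]\le\nu^2e^{-2c/u}
\]
for some $c=c(\delta)>0$. Hence $\bE[e^{-\xi};\cB]\le Ve^{-c/u}=o(Ve^{-V})$. Since $s[\psi_s(z)-u\Delta^2/4]\ge-V$, it suffices to bound $\bE[e^{-\xi};\cB^c]$. By passing to subsequences, we may assume that $s$ and $z$ converge and that one of three cases holds.

\emph{Case $V\to0$.} On $\cB^c$ we have $\hat z\le2\delta$ and $\xi=\gamma(D^2-T)-H$, where
\[
\gamma=\frac{su}4(1+O(\delta)),\qquad H=\frac{stu^2}{16}T(T-1)(1+O(\delta))=O(\delta^2).
\]
By \eqref{eq:xi}, $\xi\ge-O(\delta)$, so $e^{-\xi}\le1-\xi+(1+O(\delta))\xi^2/2$. Given $T$, the variable $D$ is a sum of $T$ independent signs with mean $\Delta/\nu$. Therefore
\[
\bE[D^2-T\mid T]=T(T-1)\Delta^2/\nu^2,\qquad\bE(D^2-T)^2=2\nu^2+4\nu\Delta^2+\Delta^4 .
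\]
Also $\bE\,T(T-1)=\nu^2$, $u^2(4\nu\Delta^2+\Delta^4)=o(V)$ and $\bE[H^2;\cB^c]=O(\delta^2V)$. It follows that
\[
\bE[e^{-\xi};\cB^c]\le1-\frac{su\Delta^2}4+\frac{stz^2}4+\frac{s^2z^2}4+O(\delta V)+o(V).
\]
The terms in $z^2$ add up to $sz^2/4\le s\psi_s(z)$. Since $\delta$ is arbitrary, the claim follows.

\emph{Case $V\to V_0\in(0,\infty)$.} We may assume $\sqrt u\,\Delta\to m$. By characteristic functions, $\sqrt u\,D$ converges in law to $\mathcal N(m,2z)$. Moreover $\hat z\to z$ in probability. The right side of \eqref{eq:xi} is bounded on $\cB^c$, so its expectation over $\cB^c$ converges to
\[
\Big(\frac{1-sz}{1-z}\Big)^{s/(2t)}(1-sz)^{1/2}e^{-sm^2/4}=e^{s\psi_s(z)-sm^2/4}.
\]

\emph{Case $V\to\infty$.} Put $\omega=su\Delta/2$, which tends to $0$. Then
\[
-\gamma D^2\le-\omega D+\frac{\omega^2}{4\gamma}=-\omega D-\frac{\omega^2T}2+\frac{su\Delta^2}4,
\]
and
\[
\ln\bE e^{-\omega D-\omega^2T/2}=\nu\big(e^{-\omega^2/2}\cosh\omega-1\big)-\Delta e^{-\omega^2/2}\sinh\omega\le-(1-o(1))\frac{su\Delta^2}2 .
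\]
The prefactor in \eqref{eq:xi} is $O(1)=e^{o(V)}$ on $\cB^c$. This proves the claim.
\end{proof}

We now prove the theorem. Let $\zeta$ be small in terms of $\eta$, with $1/\zeta$ an integer. Constants may depend on $\eta$ and $\zeta$, and $o(\cdot)$ refers to $L\to\infty$, uniformly in all other parameters. Until the last step we work with independent Poisson counts of means $\lambda=Mp$ and $\mu=Mq$. Set
\[
\Delta=\mu-\lambda,\quad R=\|\Delta\|_2,\quad\Gamma=\|\lambda+\mu\|_2,\quad\Psi_s(u)=\sum_i\psi_s(u\lambda_i).
\]
Proposition~\ref{prop:eval}(1) gives $M\ge\sqrt{1+\eta}\,N_*(p,R/M)$. By part 2, $L=O(R)$ and $\|\lambda\|_2=O(R^2)$. Hence $\max\{R,\|\lambda\|_2\}\le\Gamma=O(R^2)$.

\noindent\textbf{Step 1.} We choose the parameters. If $R\le L^2$, let $S=\{i:|\Delta_i|\ge RL^{-1/4}\}$. Otherwise let $S=\emptyset$. In both cases $|S|\le\sqrt L$, and $|\Delta_i|=O(R^2L^{-5/4})$ for $i\notin S$. Put
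\[
R_S^2=\sum_{i\in S}\Delta_i^2,\qquad Q=R^2-R_S^2,\qquad J=J_s(\lambda_1,\lambda_1+R_S).
\]
We claim that some pair $(s,u)$ allowed in \eqref{eq:rule} with $l=\zeta^{-2}$ satisfies
\begin{gather}
s\in[\zeta,1-\zeta],\quad u\lambda_1\le1-\zeta,\quad u+u\max_{i\notin S}|\Delta_i|=o(1),\quad|\ln(u\Gamma)|=O(\ln L),\label{eq:range}\\
J+uQ/4\ge K\big[\ell_s+\Psi_s(u)\big],\label{eq:gain}
\end{gather}
with $K=1+\eta/5$.

If $Q\ge R^2/\ln L$, use \eqref{eq:N} with $d=R_S/M$ and $u=v/M$. This gives a pair with $u\lambda_1<1$ that satisfies \eqref{eq:gain} with $K=1+2\eta/5$. If $Q<R^2/\ln L$, use $d=R/M$ and $u=0$ instead. By Lemma~\ref{lem:basic}(ii), this loses only a factor $1-1/\ln L$. We then make four adjustments.
\begin{enumerate}
\item[(a)] Move $s$ to the nearest point of $[\zeta,1-\zeta]$ and round it down to a multiple of $\zeta^2$. By Lemma~\ref{lem:basic}, $\ell_s+\Psi_s(u)$ grows by at most a factor tending to $1$ as $\zeta\to0$, and $J$ changes by such a factor. So \eqref{eq:gain} holds with $K=1+\eta/3$, and now $L\le\ell_s\le L/\zeta$.
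\item[(b)] If $J\ge K\ell_s$, set $u=0$. Otherwise $K\Psi_s(u)\le uQ/4$. If in that case $uQ>32\ell_s$, lower $u$ to $16\ell_s/Q$. This at least halves $u$, so Lemma~\ref{lem:basic}(iii) gives $K\Psi_s(u)\le uQ/8$ for the new $u$. Also $K\ell_s\le uQ/8$. Thus \eqref{eq:gain} persists, and in all cases $u=O(L\ln L/R^2)$.
\item[(c)] If $u<1/(L\Gamma)$, raise $u$ to that value. Then $\Psi_s(u)\le1$, and $u\lambda_1$ and all $u|\Delta_i|$ are at most $1/L$.
\item[(d)] Multiply $u$ by a factor in $[1-2\zeta,1-\zeta]$ so that $\ln u$ becomes a multiple of $\zeta^2$.
\end{enumerate}
For small $\zeta$ and large $L$, the resulting pair proves the claim.

\noindent\textbf{Step 2.} We control $W$. Let $k=\lceil e^2\Gamma+2L\rceil=O(\Gamma)$. Then
\[
\bP(\max_iT_i\ge k)\le\sum_i\frac{(\lambda_i+\mu_i)^k}{k!}\le(e\Gamma/k)^k\le e^{-2L}.
\]
Since $e^x\le1+2x$ on $[0,1]$, the expectation of $\exp\big(k^{-2}\sum_iT_i(T_i-1)\mathbf 1\{T_i<k\}\big)$ is at most $e$. So $W=O(L\Gamma^2)$ outside an event of probability $2e^{-2L}$.

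The variance of $W$ is at most $4\Gamma^3+2\Gamma^2$, so $\bP(W<\Gamma^2/2)\le24/\Gamma$. We use this bound if $\Gamma\ge24e^{2L}$, and the bound $W\ge2$ otherwise. Altogether, with probability at least $1-3e^{-2L}$,
\[
e^{-2L}\Gamma/24\le\sqrt W\le O(\sqrt L\,\Gamma).
\]
On this event, the threshold in \eqref{eq:rule} is $a+O(\ln L)$. Also $|S|\ln W=O(\sqrt L\ln L)$, because $S\ne\emptyset$ implies $\Gamma=O(L^4)$.

\noindent\textbf{Step 3.} Let $Z=\sum_{i\in S}G(X_i,Y_i)+\sum_{i\notin S}g_{s,u}(X_i,Y_i)$. On the event of Step 2, acceptance implies $Z\le a+o(L)$. Lemma~\ref{lem:basic}(ii) gives
\[
\sum_{i\in S}J_s(\lambda_i,\mu_i)\ge\sum_{i\in S}J_s(\lambda_1,\lambda_1+|\Delta_i|)\ge J .
\]
By Lemma~\ref{lem:one}, \eqref{eq:range} and \eqref{eq:gain},
\[
\frac1s\ln\bE e^{-(s/t)Z}\le(1+o(1))\Psi_s(u)-(1-o(1))(J+uQ/4)\le-(1+\eta/6)\ell_s .
\]
Since $s\ell_s=sa/t+b$, Markov's inequality yields $\bP(Z\le a+o(L))\le\beta e^{-cL}$ for some $c>0$.

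Finally, $\bP(\max\{N_1,N_2\}>N)\le2e^{-c'N}$ with $c'=c'(\eta)>0$. By Proposition~\ref{prop:eval}(2), $N$ is at least a constant times $L/r\ge L_0L$. For large $L_0$, the type-II risk is therefore at most $\beta e^{-cL}+5e^{-2L}\le\beta$. \qed

\subsection{Proof of Theorem \ref{thm:lower} (Optimality)}

Suppose the theorem fails for some $\eta$. Then there is a sequence of instances with $L\to\infty$, $r\to0$ and $p_1\to0$, and of tests that violate the conclusion. All limits refer to this sequence. We may assume that $a/L$ converges.

Fix a small $\zeta>0$; constants may depend on it. Put
\[
M=(1-\zeta)^3N_*(p,(1+\zeta)r),\quad\lambda=Mp,\quad R=(1+\zeta)rM,\quad\Psi_s(u)=\sum_i\psi_s(u\lambda_i).
\]
By Proposition~\ref{prop:eval}, if $\zeta$ is small enough, then
\begin{equation}\label{eq:scales}
M\ge(1+\zeta)N,\qquad L=O(R),\qquad R=o(M),\qquad\lambda_1=O(R^2/L).
\end{equation}
By \eqref{eq:N}, there is $R_0\in[0,R]$ such that, with $Q=R^2-R_0^2$,
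\begin{equation}\label{eq:dual}
J_s(\lambda_1,\lambda_1+R_0)+uQ/4\le(1-\zeta)^2\big[\ell_s+\Psi_s(u)\big]
\end{equation}
for all $s\in(0,1)$ and $u\in[0,1/\lambda_1)$. If $Q<L^{3/2}$, we replace $Q$ by $0$. Then \eqref{eq:dual} still holds, and $R_0^2+Q=(1-o(1))R^2$. Symbols with $p_i=0$ are ignored.

\noindent\textbf{Step 1.} We split the distance. For $s\in[0,1]$, let $\tau_s(z)=z/((1-z)(1-sz))$. Let $u=u(s)$ be the largest number in $[0,(1-\zeta)/\lambda_1]$ for which
\[
Q_s:=2\sum_i\lambda_i\tau_s(u\lambda_i)\le Q .
\]
It depends continuously on $s$. Write $z_i=u\lambda_i$ and $\tau_i=\tau_s(z_i)$, and define
\[
\mu_1=\lambda_1+\sqrt{R_0^2+Q-Q_s},\qquad F(s)=J_s(\lambda_1,\mu_1)+uQ_s/4-\Psi_s(u).
\]
Lemma~\ref{lem:basic}(ii) gives $J_s(\lambda_1,\mu_1)\le J_s(\lambda_1,\lambda_1+R_0)+(Q-Q_s)/(4\lambda_1)$. If $Q_s<Q$, then $u\lambda_1=1-\zeta$. Hence
\begin{equation}\label{eq:F}
F(s)\le\frac{J_s(\lambda_1,\lambda_1+R_0)+uQ/4}{1-\zeta}-\Psi_s(u).
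\end{equation}
By \eqref{eq:dual}, this gives $F(s)\le(1-\zeta)\ell_s$ for $0<s<1$.

Since $\tau_i\ge z_i$, we have $\sum_iz_i^2\le uQ/2$, and so $\Psi_{1/2}(u/4)\le uQ/48$. Applying \eqref{eq:dual} at $(1/2,u/4)$ shows that $uQ\le48L$ and $J_{1/2}(\lambda_1,\lambda_1+R_0)\le2L$. Thus, uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:sizes}
u=O(L^{-1/2}),\qquad\sum_iz_i^2=O(L),\qquad J_s(\lambda_1,\mu_1)=O(L),\qquad F(s)=O(L).
\end{equation}

\noindent\textbf{Step 2.} We choose $s$. Let $\mathrm{k}(x,y)=x\ln(x/y)-x+y$ be the divergence between Poisson laws. Put $\nu=m_s(\lambda_1,\mu_1)$, $x_0=\nu^s\lambda_1^t$, $y_0=\nu^s\mu_1^t$ and $\omega_i=(1-sz_i)/(1-z_i)$. Define the nonnegative costs
\begin{align*}
A_0&=\mathrm{k}(x_0,\nu)+\mathrm{k}(y_0,\nu),&B_0&=\mathrm{k}(x_0,\lambda_1)+\mathrm{k}(y_0,\mu_1),\\
A_i&=\tfrac12(\omega_i-1-\ln\omega_i),&B_i&=\tfrac12\big(s^2z_i^2\tau_i-sz_i-\ln(1-sz_i)\big),\qquad i\ge1,
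\end{align*}
and their totals $A(s)=\sum_{i\ge0}A_i$ and $B(s)=\sum_{i\ge0}B_i$. Direct substitution, using $x_0+y_0=2\nu$, gives
\[
sA_0+tB_0=st\,J_s(\lambda_1,\mu_1),\qquad sA_i+tB_i=st\big[z_i\tau_i/2-\psi_s(z_i)\big].
\]
Hence $sA(s)+tB(s)=stF(s)$. At the endpoints, $(A(0),B(0))=(F(0),0)$ and $(A(1),B(1))=(0,F(1))$. There are three cases.
\begin{enumerate}
\item[(I)] \emph{The limit of $a/L$ lies in $(0,1)$.} We have $A\le tF$ and $B\le sF$. So for a small constant $c>0$, $B(c)\le(1-\zeta)b$ and $A(1-c)\le(1-\zeta)a$. Also $sA+tB\le(1-\zeta)(sa+tb)$. The closed sets $\{A\le(1-\zeta)a\}$ and $\{B\le(1-\zeta)b\}$ therefore cover $[c,1-c]$, and both meet it. We take $s$ to be a common point in this interval.
\item[(II)] \emph{$b/L\to0$.} We take $s=0$.
\item[(III)] \emph{$a/L\to0$.} We take $s=1$.
\end{enumerate}
In the last two cases, apply \eqref{eq:dual} with the same $u$ at the point $s'$ with $|s'-s|=\sqrt{\min\{a,b\}/L}$. There $\ell_{s'}=(1+o(1))L$. By Lemma~\ref{lem:basic} and \eqref{eq:sizes}, the other terms change by $o(L)$. So \eqref{eq:F} gives $F(s)\le(1-\zeta+o(1))L$.

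\noindent\textbf{Step 3.} We describe what will be constructed. For each of three groups of symbols, we define laws $\bP_0$ and $\bP_1$ of the counts and of auxiliary parameters $\theta_i$. Under $\bP_0$, the counts are independent Poisson variables with equal means in the two samples. Under $\bP_1$, they are independent Poisson variables given $\theta$.

We say that a group \emph{has costs} $(A',B')$ if there is an event $\cE$ with the following properties.
\begin{enumerate}
\item[(P1)] $\cL:=\ln(d\bP_1/d\bP_0)=A'-B'+o(L)$, uniformly on $\cE$.
\item[(P2)] $\bP_0(\cE)\ge e^{-A'-o(L)}$.
\item[(P3)] $\bP_1(\cE)\to1$ in case (II), and $\bP_0(\cE)\to1$ in case (III).
\end{enumerate}
Costs add over independent groups.

The following criterion handles two of the groups. Suppose that $\ln\bE_0e^{t\cL}=-sA'-tB'+o(L)$. Suppose also that $\cL$ has mean $A'-B'+o(L)$ and variance $O(L)$ under the tilted law proportional to $e^{t\cL}\bP_0$. Let $\cE$ be the event that $\cL$ is within $L^{2/3}$ of this mean. Then (P1) holds, and $\cE$ has tilted probability tending to $1$. A change of measure gives (P2). Property (P3) holds because the tilted law is $\bP_1$ for $s=0$ and $\bP_0$ for $s=1$.

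\noindent\textbf{Step 4.} \emph{The first symbol has costs $(A_0,B_0)$.} Its two counts have means $(\nu,\nu)$ under $\bP_0$ and $(\lambda_1,\mu_1)$ under $\bP_1$. The tilted law is Poisson with means $(x_0,y_0)$, and $\ln\bE_0e^{t\cL}=-sA_0-tB_0$. Under the tilted law, $\cL$ has mean $A_0-B_0$ and variance
\[
x_0\ln^2(\lambda_1/\nu)+y_0\ln^2(\mu_1/\nu).
\]
We check that this is $O((\mu_1-\lambda_1)^2/\mu_1)$, which is $O(L)$ by \eqref{eq:sizes}. If $\lambda_1\ge\mu_1/2$, this is immediate. Otherwise we need the bound $O(\mu_1)$. In cases (I) and (II), $t$ is bounded below, and the bound follows from $x_0=\nu(\lambda_1/\nu)^t$, $y_0\le\mu_1$ and $\mu_1/\nu\le2^{1/t}$. In case (III), the variance is $\frac12\sqrt{\lambda_1\mu_1}\ln^2(\mu_1/\lambda_1)=O(\mu_1)$.

For each symbol $i\ge2$, the two means are $(\lambda_i,\lambda_i)$ under $\bP_0$. Under $\bP_1$ they are
\begin{equation}\label{eq:means}
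\lambda_i-\theta_i\sqrt{\lambda_i/2}\quad\text{and}\quad\lambda_i+\theta_i\sqrt{\lambda_i/2},
\end{equation}
so their squared difference is $2\lambda_i\theta_i^2$. Call $i\ge2$ \emph{light} if $z_i\le1/\ln L$, and \emph{heavy} otherwise.

\noindent\textbf{Step 5.} \emph{The light symbols have costs $(\sum A_i,\sum B_i)$, summed over light $i$.} Under $\bP_1$, let $\theta_i=\pm\sqrt{\tau_i}$ with independent uniform signs. Under $\bP_0$, give $\theta_i$ the same conditional law given the counts as under $\bP_1$.

Drop the index and put $x=\sqrt{\tau/(2\lambda)}=O(\sqrt u)=o(1)$. The likelihood ratio of one symbol is
\[
\rho=\tfrac12\big[(1-x)^X(1+x)^Y+(1+x)^X(1-x)^Y\big].
\]
For $k\le4$ and independent uniform signs $e_j$, the Poisson generating function gives
\[
\bE_0\rho^k=\bE\exp\Big(\tau\sum_{j<j'\le k}e_je_{j'}+\mathbf 1\{k=4\}\,\tau x^2e_1e_2e_3e_4\Big)=1+\binom k2\frac{\tau^2}2+o(\tau^2).
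\]
Hence $\bE_0(\rho-1)^2=\tau^2/2+o(\tau^2)$ and $\bE_0(\rho-1)^4=o(\tau^2)$. By Cauchy--Schwarz, $\bE_0|\rho-1|^3=o(\tau^2)$.

We also have $\rho\ge(1-x^2)^{T/2}\ge e^{-x^2T}$. Thus $\rho<1/2$ implies $x^2T\ge\ln2$ and $T\ge3$, and
\[
\bE_0\big[1+\ln^2\rho;\ \rho<1/2\big]=O\big(x^6\,\bE_0[T(T-1)(T-2)]\big)=O(\tau^3).
\]
For $j\le2$, the function $\rho^t\ln^j\rho$ has a bounded third derivative on $[1/2,\infty)$. Taylor's formula at $\rho=1$ now gives, with errors $o(\tau^2)$,
\[
\bE_0\rho^t=1-\frac{st\tau^2}4,\qquad\bE_0[\rho^t\ln\rho]=\frac{(t-s)\tau^2}4,\qquad\bE_0[\rho^t\ln^2\rho]=\frac{\tau^2}2 .
\]
On the other hand, $A_i=t^2\tau_i^2/4+o(\tau_i^2)$ and $B_i=s^2\tau_i^2/4+o(\tau_i^2)$. All errors are uniform over light symbols, and $\sum_i\tau_i^2=O(L)$. The criterion of Step 3 applies.

\noindent\textbf{Step 6.} \emph{The heavy symbols have costs $(\sum A_i,\sum B_i)$, summed over heavy $i$.} By \eqref{eq:sizes}, there are $O(L\ln^2L)$ heavy symbols, and each has $1/\lambda_i=O(L^{-1/2}\ln L)$. Add independent uniform variables on $(-1/2,1/2)$ to their counts; rounding recovers the counts. In terms of the resulting $\tilde X_i,\tilde Y_i$, set
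\[
U_i=\frac{\tilde X_i+\tilde Y_i-2\lambda_i}{\sqrt{2\lambda_i}},\qquad y_i=\frac{\tilde Y_i-\tilde X_i}{\sqrt{2\lambda_i}} .
\]

We first define three Gaussian product laws for $(\theta_i,U_i,y_i)$. In each, $U_i$ is an independent standard normal variable.
\begin{itemize}
\item Under $\bG_1$, $\theta_i\sim\mathcal N(0,\tau_i)$ and $y_i\mid\theta_i\sim\mathcal N(\theta_i,1)$.
\item Under $\bG$, $\theta_i\sim\mathcal N(0,\tau_i)$ and $y_i\mid\theta_i\sim\mathcal N((1-sz_i)\theta_i,\,1-sz_i)$. Then $y_i\sim\mathcal N(0,\omega_i)$.
\item Under $\bG_0$, $y_i\sim\mathcal N(0,1)$, and $\theta_i\mid y_i$ has the same law as under $\bG$.
\end{itemize}
The log-likelihood ratios are
\begin{align*}
\ln\frac{d\bG}{d\bG_0}&=\frac12\sum_i\big[(1-1/\omega_i)y_i^2-\ln\omega_i\big],\\
\ln\frac{d\bG}{d\bG_1}&=\frac12\sum_i\Big[sz_i\theta_i^2-\frac{sz_i}{1-sz_i}y_i^2-\ln(1-sz_i)\Big].
\end{align*}
Their $\bG$-means are $\sum A_i$ and $\sum B_i$. Let $\cE$ be the event that these two sums and $\sum_i(\lambda_i/\lambda_1)\theta_i^2$ are within $L^{2/3}$ of their $\bG$-means, and that all $|\theta_i|,|U_i|,|y_i|$ are at most $\ln L$. Since $z_i\le1-\zeta$, all summands have bounded variance. Chebyshev's inequality and a union bound give $\bG(\cE)\to1$. So (P1) and (P2) hold for the pair $\bG_0,\bG_1$.

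Now we define the Poisson laws. Under $\bP_1$, draw $\theta_i\sim\mathcal N(0,\tau_i)$ and use the means \eqref{eq:means}; if $|\theta_i|>\ln L$, use $(\lambda_i,\lambda_i)$ instead. Under $\bP_0$, draw $\theta_i\mid y_i$ as under $\bG$. By Stirling's formula, a Poisson variable with mean $\lambda'$, plus its uniform perturbation, has density
\[
(2\pi\lambda')^{-1/2}\exp\big\{-x^2/2+O\big((1+|x|^3)/\sqrt{\lambda'}\big)\big\}
\]
at $\lambda'+x\sqrt{\lambda'}$, for $|x|\le\sqrt{\lambda'}/2$. On $\cE$, the means \eqref{eq:means} equal $\lambda_i(1+O(\ln L/\sqrt{\lambda_i}))$. Therefore, on $\cE$ and for $j=0,1$,
\[
\Big|\ln\frac{d\bP_j}{d\bG_j}\Big|=O\Big(\sum_{i\text{ heavy}}\frac{\ln^3L}{\sqrt{\lambda_i}}\Big)=O(L^{3/4}\ln^6L)=o(L).
\]
This transfers (P1) and (P2) to $\bP_0,\bP_1$.

For (P3), note that $\bG=\bG_1$ when $s=0$ and $\bG=\bG_0$ when $s=1$. Under the corresponding law $\bP_1$ or $\bP_0$, the variables $y_i^2$ and $\theta_i^2$ have bounded variances. Their means differ from their $\bG$-means by $O(1/\lambda_i+1/L)$, and these differences add up to $o(L^{2/3})$. Chebyshev's inequality handles the three sums, and Gaussian and Poisson tail bounds handle the bounds by $\ln L$. This proves (P3).

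\noindent\textbf{Step 7.} We combine the groups. Take the product laws, and let $\cE$ be the intersection of the three events. The total costs satisfy $A'\le A(s)$ and $B'\le B(s)$, since only $A_1$ and $B_1$ are omitted. Let $\lambda'$ and $\mu'$ be the mean vectors determined by $\theta$, and put $\Delta=\mu'-\lambda'$. On $\cE$, by \eqref{eq:scales},
\[
\|\Delta\|_2^2\ge R_0^2+Q-2\lambda_1\tau_1-2\lambda_1L^{2/3}=(1-o(1))R^2 .
\]
On $\cE$ we also have $\lambda'_i=(1+o(1))\lambda_i$ uniformly in $i$, and both $\|\lambda'\|_1$ and $\|\mu'\|_1$ equal $(1+o(1))M$.

For each $i\ge2$, both laws and $\cE$ are invariant under exchanging the two counts of symbol $i$ and changing the sign of $\theta_i$. Conditionally on $\cE$ and $(|\theta_i|)$, the signs are thus independent and uniform. By Chebyshev's inequality,
\[
\Big|\sum_{i\ge2}\Delta_i\Big|\le\|p\|_2^{-1/2}\|\Delta\|_2
\]
with conditional probability at least $1-\|p\|_2$, which tends to $1$ because $\|p\|_2^2\le p_1$. We add this condition to $\cE$; properties (P1)--(P3) are preserved. The distributions $p'=\lambda'/\|\lambda'\|_1$ and $q'=\mu'/\|\mu'\|_1$ then satisfy $p_i'=(1+o(1))p_i$ and
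\[
\|q'-p'\|_2=\frac{\big\|\Delta-p'\sum_i\Delta_i\big\|_2}{\|\mu'\|_1}\ge(1+\zeta-o(1))r .
\]
So, on $\cE$, the pair $(p',q')$ is eventually one of the alternatives in the theorem.

Arrange each Poisson sample in uniformly random order and apply the assumed test to the first $N$ observations of each. Accept if either sample is too short. By \eqref{eq:scales}, for the above means a sample is too short with probability at most $e^{-cM}=o(\beta)$. Hence
\begin{equation}\label{eq:contra}
\bP_0(\text{reject})\le\alpha,\qquad\bP_1(\text{accept},\cE)\le(1+o(1))\beta .
\end{equation}

In case (I), one of the two decisions has $\bP_0(\,\cdot\mid\cE)$-probability at least $1/2$. By (P1) and (P2), either $\bP_0(\text{reject})\ge e^{-(1-\zeta)a-o(L)}$ or $\bP_1(\text{accept},\cE)\ge e^{-(1-\zeta)b-o(L)}$.

In case (II), (P3) and $\beta<1/2$ give $\bP_1(\text{reject},\cE)\ge1/3$. By (P1), $\bP_0(\text{reject})\ge e^{-F(0)-o(L)}\ge e^{-(1-\zeta+o(1))a}$.

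In case (III), (P3) and $\alpha<1/2$ give $\bP_0(\text{accept},\cE)\ge1/3$. By (P1), $\bP_1(\text{accept},\cE)\ge e^{-F(1)-o(L)}\ge e^{-(1-\zeta+o(1))b}$.

Each conclusion contradicts \eqref{eq:contra}. \qed

\end{document}
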